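\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\overline{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\bv}{\boldsymbol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Principal Components Network Regression at Any Rank}
\author{Claude}
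\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal components network regression accounts for latent network structure by adding leading eigenvectors of the adjacency matrix to a least squares fit. The central limit theorem of Hayes, Fredrickson and Levin for this procedure assumes a network of finite rank, an embedding of exactly that dimension, and light-tailed edges. We remove all three requirements without changing the estimator. The rank may be infinite, the edges need only two moments, and the limit theorem holds simultaneously for all embedding dimensions from the noise level of the spectrum up to $o(n)$, where $n$ is the number of nodes. The dimension may therefore be chosen after looking at the outcomes, and the usual intervals for direct and indirect effects remain valid. Neither the moment order nor the bound $o(n)$ can be improved. For random dot product graphs of unrestricted dimension, dense or sparse, we also show that regression on $\lceil\sqrt n\rceil$ eigenvectors attains the minimax rate up to a logarithmic factor.
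\end{abstract}

\section{Introduction}

The unobserved traits that lead people to form ties often affect their outcomes as well. A convenient way to account for such traits is to embed the network spectrally and use the embedding as a set of regressors. The main theorem of \citet{hfl} justifies this practice. In a random dot product graph of rank $d$, least squares on the $d$-dimensional embedding has the same normal limit as least squares on the true latent positions, and sandwich standard errors are valid.

That theorem needs $d$ to be finite and to be known or consistently estimated. Observed networks seldom have an evident rank. \citet{hfl} advise taking the dimension too large, and suggest choosing it where the estimated effects level off. Their evidence for both recommendations comes from simulations.

This paper makes two contributions. The first is a limit theorem for the same estimator that does not refer to the rank (Theorem~\ref{thm:main}). The expected edge weights may come from any bounded kernel, of finite or infinite rank, and the edges need only a bounded conditional second moment. The estimates and their standard errors are asymptotically equivalent to those of an oracle, uniformly over all sufficiently large dimensions $k=o(n)$. This justifies overshooting the rank, and it justifies any data-dependent choice within that range. Proposition~\ref{prop:sharp} shows that the result fails if $k$ is proportional to $n$ or if the edges only have moments of order below two.

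The second contribution is to determine how much the network must reveal about the regression functions. We measure this by two smoothness exponents, $s$ for the outcome and $s'$ for the covariates. At average degree of order $n\rho$, the estimator has error of order $n^{-1/2}+(n\rho)^{-(s+s')/2}$ (Theorem~\ref{thm:rate}). When the rank is unrestricted, no estimator improves on this by more than a logarithmic factor (Theorem~\ref{thm:lower}).

The main obstacle is that superfluous eigenvectors are not separated from the rest of the spectrum, so perturbation theory says nothing about them. They are also dependent on the covariates, since edge variances vary with the latent traits. They could therefore absorb the variation in treatment that identifies its effect. Lemma~\ref{lem:deloc} rules this out. Its proof uses an exact identity for the resolvent and needs no local law.

Several lines of work are close to ours. Inference for regression on network eigenvectors has been developed by \citet{leli}, \citet{cai}, \citet{lcl} and \citet{lilunde}, whose results cover sparse networks, misspecified regressions and autoregressions. These papers use signal eigenvectors that are separated from the remaining spectrum. \citet{taing} show that an embedding of too large a dimension is still consistent when the edge variance is constant, and \citet{lei} and \citet{tangcape} study embeddings of infinite-rank kernels. None of these three treats regression coefficients. The closest results on overshooting concern factor models. \citet{moon} and \citet{liao} prove asymptotic normality with a fixed number of extra factors and finite true rank; the latter rely on a local law for subexponential noise. \citet{freeman} obtain convergence rates for panel regression with a growing number of factors. To our knowledge, no earlier limit theorem for network regression is uniform over a diverging range of dimensions. The product form of our bias term is familiar from series estimation of partially linear models \citep{donald}, and our smoothness classes are the source conditions of inverse problems \citep{engl}. Other borrowed tools are credited where they appear.

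\subsection*{Notation}

Node-level vectors such as $W_i$ are rows, and $W$ stacks them. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $D^\dagger$ for the pseudoinverse. For $y\in\R^n$, the matrix $y\circ D$ is $D$ with its $i$th row multiplied by $y_i$. If $f$ is a function of the latent type $Z_i\sim F$, then $\|f\|_2$ is its $L^2(F)$ norm and $\bv f$ stacks $f(Z_1),\dots,f(Z_n)$. The constant $C$ does not depend on $n$ and may differ between appearances.

\section{Latent Structure without a Rank Condition}

\subsection{Motivating Example: Choosing the Dimension}

\citet{hfl} analyze a school network of $2{,}152$ students with an embedding of dimension about $120$, which is well above $\sqrt n$. In their study of teenage smoking, they select the dimension by plotting the estimated effects against it, so the choice depends on the outcomes. A theory for such analyses must allow the dimension to be large, to differ from the rank, and to depend on all of the data.

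\subsection{Semi-Parametric Network and Outcome Models}

Each node has an unobserved type $Z_i$, an outcome $Y_i$, and a covariate vector $W_i$ of fixed length. The covariates consist of an intercept, a treatment $T_i$ and any controls.

\begin{assumption}[Network]\label{ass:net}
The triples $(Z_i,W_i,Y_i)$ are i.i.d., and $Z_i$ has law $F$ on a standard Borel space. The matrix $A\in\R^{n\times n}$ is symmetric with zero diagonal. Given the triples, the edges $A_{ij}$, $i<j$, are independent, the law of $A_{ij}$ is a symmetric function of $(Z_i,Z_j)$, and $\E[A_{ij}^2\mid Z_i,Z_j]\le\sigma^2$.
\end{assumption}

Let $\kappa(Z_i,Z_j)$ and $v(Z_i,Z_j)$ be the conditional mean and variance of $A_{ij}$. Let $K$ be the integral operator on $L^2(F)$ with kernel $\kappa$. It has nonzero eigenvalues $\mu_j$, of either sign, and orthonormal eigenfunctions $\phi_j$, which are bounded by $\sigma/|\mu_j|$. We write $\cH$ for the closed span of the $\phi_j$ and $\Pi$ for the projection onto $\cH$. The \emph{rank} is $d=\dim\cH\le\infty$, and the \emph{noise level} is $\tau=\sigma/\sqrt n$.

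\begin{example}[Random dot product graph of any dimension]\label{ex:rdpg}
Let $Z_i=X_i$ lie in the unit ball of a Euclidean space or of $\ell^2$, with nonnegative inner products. Join $i$ and $j$ with probability $\rho X_iX_j^T$, where $0<\rho\le1$. Let $A$ be the adjacency matrix divided by $\rho$; this scaling does not affect the estimated coefficients of $W$ or the causal estimates. Then $\kappa(X_i,X_j)=X_iX_j^T$, $\sigma^2=1/\rho$ and $\tau=(n\rho)^{-1/2}$. The main theorem of \citet{hfl} concerns $\rho=1$ and $d<\infty$.
\end{example}

\begin{assumption}[Outcome]\label{ass:out}
For some $g\in L^2(F)$,
\[
Y_i=W_i\beta_w+g(Z_i)+\eps_i,\qquad \E[\eps_i\mid W_i,Z_i]=0.
\]
For a constant $B$, $\E[\eps_i^4\mid W_i,Z_i]\le B$ and $\E[\|W_i\|^4\mid Z_i]\le B$.
\end{assumption}

The outcome model of \citet{hfl} has $g(Z_i)=X_i\beta_x$ with $d<\infty$. Such a $g$ always lies in the range of $K$.

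\section{Estimation Theory at an Arbitrary Embedding Dimension}

\subsection{Regression Coefficients}

The estimators are those of \citet{hfl}, with the dimension left free.

\begin{definition}[Estimators]
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ in decreasing order of modulus, with orthonormal eigenvectors $u_j$ chosen as functions of $A$. Let $\wh X_k$ have columns $|\lambda_j|^{1/2}u_j$, $j\le k$, and put $\wh D=[W,\wh X_k]$. Define
\[
\begin{pmatrix}\wh\beta_w(k)\\ \wh\beta_x(k)\end{pmatrix}=\wh D^\dagger Y,\qquad
\wh\Theta(k)=W^\dagger\wh X_k,\qquad
\wh\Sigma_\beta(k)=n\,\wh D^\dagger\diag(\wh\eps_i^{\,2})\,(\wh D^\dagger)^T,
\]
where $\wh\eps=Y-\wh D\wh D^\dagger Y$. Let $\wh\Sigma_\Theta(k)$ be the analogous sandwich estimator for the vectorization of $\wh\Theta(k)$.
\end{definition}

In place of a correct dimension, we ask that the discarded eigenvalues be of the same order as the noise.

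\begin{definition}[Window]
A \emph{window} is a range of dimensions $\kl\le k\le\ku$, where $\kl$ may depend on $A$, such that
\[
|\lambda_{\kl+1}|=O_P(\sigma\sqrt n)\qquad\text{and}\qquad \ku=o(n).
\]
The inequality $\kl\le\ku$ need only hold with probability tending to one. Maxima over $k$ are always taken over this range.
\end{definition}

\begin{proposition}\label{prop:window}
(a) If the laws in Assumption~\ref{ass:net} do not depend on $n$ and $\E v(Z_1,Z_2)>0$, there is a window with $\kl=\#\{j:|\lambda_j|>3\sigma\sqrt n\}$.
(b) In Example~\ref{ex:rdpg} with $n\rho\ge\log n$, one may take $\kl=\min\{d,\lceil\sqrt n\rceil\}$, even if $F$ and $\rho$ vary with $n$.
\end{proposition}

Let $V$ be a set of columns of $W$, with coefficients $\beta_v$, and let $\wh\Sigma_v(k)$ be the corresponding block of $\wh\Sigma_\beta(k)$. Given residual covariates $R_i$, put
\[
\Sigma_R=\E[R_1^TR_1],\qquad \Sigma_v=\Sigma_R^{-1}\E[\eps_1^2R_1^TR_1]\Sigma_R^{-1}.
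\]
Our goal is the uniform expansion
\begin{equation}\label{eq:oracle}
\max_k\Big\|\sqrt n\big(\wh\beta_v(k)-\beta_v\big)-\Sigma_R^{-1}\frac{R^T\eps}{\sqrt n}\Big\|=o_P(1),
\qquad
\max_k\big\|\wh\Sigma_v(k)-\Sigma_v\big\|=o_P(1).
\end{equation}
The leading term does not involve $k$. If $\Sigma_v^{-1}$ is bounded, then \eqref{eq:oracle} and the central limit theorem give
\begin{equation}\label{eq:clt}
\sqrt n\;\wh\Sigma_v(\wh k)^{-1/2}\big(\wh\beta_v(\wh k)-\beta_v\big)\to\mathcal N(0,I)
\end{equation}
for every $\wh k\in[\kl,\ku]$, however it depends on $(A,W,Y)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:net} and~\ref{ass:out} hold with laws that do not depend on $n$. Suppose that $\E v(Z_1,Z_2)>0$ and that $g=Kh$ for some $h\in L^2(F)$. Put $m(Z_i)=\E[W_i\mid Z_i]$ and $R_i=W_i-(\Pi m)(Z_i)$, and suppose that $\Sigma_R$ is nonsingular. Let $[\kl,\ku]$ be a window or, if $d<\infty$, any range with $d\le\kl\le\ku=o(n)$.
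\begin{enumerate}
\item[(a)] The expansion \eqref{eq:oracle} holds for $V=W$.
\item[(b)] Suppose also that $d\le\kl$, that $\kappa(Z_i,Z_j)=X_iX_j^T$ with $X_i=X(Z_i)\in\R^d$, and that $g(Z_i)=X_i\beta_x$. There are orthogonal matrices $Q_n$, not depending on $k$, with the following property. Replace the first $d$ columns of $\wh X_k$ by $\wh X_dQ_n^T$, and retain $\wh\beta_w(k)$ and the parts of $\wh\beta_x(k)$ and $\wh\Theta(k)$ that belong to these columns. Uniformly in $k$, they differ by $o_P(n^{-1/2})$ from the least squares estimates computed with the true $X$. The corresponding sandwich estimates differ by $o_P(1)$.
\end{enumerate}
\end{theorem}

Part (b) yields both normal limits in the theorem of \citet{hfl}, for $\beta$ and for $\Theta$, at any data-dependent dimension between $d$ and $\ku$. In that setting, nonsingularity of $\Sigma_R$ is their condition that $W$ and $X$ are not collinear. No smoothness is required of $m$.

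\begin{remark}[The case $k=d$]
The conditional moment bounds and the condition $\E v>0$ are needed only for $k>d$. At $k=d$, Lemma~\ref{lem:lead} gives (b) under unconditional fourth moments. It also covers Example~\ref{ex:rdpg} whenever $n\rho/\sqrt n\to\infty$.
\end{remark}

We next allow rougher $g$, sparse networks and models that change with $n$. Define
\[
\cF_s=\{c+|K|^sh:\ c\in\R,\ \|h\|_2\le B\}\quad(0<s\le1),\qquad \cF_0=L^2(F).
\]
In Example~\ref{ex:rdpg}, every function $c+X_i\beta$ with $\|\beta\|\le B$ belongs to $\cF_{1/2}$. Since $\cH$ may contain the constants, we keep the intercept in the regression but make no claim about its coefficient.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:net} and~\ref{ass:out} hold with laws that may depend on $n$, with $B$ fixed and $\tau\to0$. Write $W=[1,V]$, $m(Z_i)=\E[V_i\mid Z_i]$ and $R_i=V_i-m(Z_i)$, and suppose that $\Sigma_R\succeq I/B$. Suppose that $g\in\cF_s$ and that each coordinate of $m$ lies in $\cF_{s'}$, where $s\in(0,1]$ and $s'\in[0,1]$. Then, for any window:
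\begin{enumerate}
\item[(a)] $\max_k\|\wh\beta_v(k)-\beta_v\|=O_P(n^{-1/2}+\tau^{s+s'})$.
\item[(b)] If $s'>0$ and $\sqrt n\,\tau^{s+s'}\to0$, then \eqref{eq:oracle} holds. If $s'>0$, $s+s'<2$, and neither $\kappa$ nor the law of the nodes depends on $n$, then $\sqrt n\,\tau^{s+s'}=O(1)$ suffices.
\end{enumerate}
\end{theorem}

For instance, consider a dense random dot product graph in $\ell^2$ in which $g$ and $m$ are affine in $X_i$. Then \eqref{eq:clt} holds at $k=\lceil\sqrt n\rceil$, with no condition on the decay or spacing of the eigenvalues.

\subsection{Causal Estimation}

Let $\gamma$ be the population least squares coefficient of $g(Z_i)$ on $W_i$, and let the subscript $t$ select the treatment coordinate. In the model of \citet{hfl}, $\gamma=\Theta\beta_x$. Under their identification conditions, $\beta_t$ and $\gamma_t$ are the natural direct and indirect effects of a unit change in treatment \citep{vv}. The direct effect is covered by \eqref{eq:clt}. For the indirect effect, their point and variance estimators at dimension $k$ are
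\[
\wh\gamma_t(k)=\wh\theta_t\wh\beta_x,\qquad
\wh\sigma^2_{\rm nie}(k)=\wh\beta_x^T\wh\Sigma_{\theta_t}\wh\beta_x+\wh\theta_t\wh\Sigma_{\beta_x}\wh\theta_t^T .
\]
Here $\wh\theta_t$ is the treatment row of $\wh\Theta(k)$, and $\wh\Sigma_{\theta_t}$ and $\wh\Sigma_{\beta_x}$ are $k\times k$ blocks of the sandwich estimators. These formulas remain valid although they now involve a diverging number of mediators.

\begin{theorem}\label{thm:nie}
Suppose that the conditions of Theorem~\ref{thm:main}(a) hold, or those of Theorem~\ref{thm:rate}(b) with a fixed law of the nodes. There are i.i.d.\ centered variables $\chi_i$ with finite variance $\sigma^2_{\rm nie}$ such that
\[
\max_k\Big|\sqrt n\big(\wh\gamma_t(k)-\gamma_t\big)-\frac1{\sqrt n}\sum_{i=1}^n\chi_i\Big|=o_P(1),\qquad
\max_k\big|\wh\sigma^2_{\rm nie}(k)-\sigma^2_{\rm nie}\big|=o_P(1).
\]
If $\sigma_{\rm nie}>0$, then $\sqrt n\,(\wh\gamma_t(\wh k)-\gamma_t)/\wh\sigma_{\rm nie}(\wh k)\to\mathcal N(0,1)$ for every data-dependent $\wh k\in[\kl,\ku]$.
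\end{theorem}

\subsection{Sharpness of the Conditions}

\begin{proposition}\label{prop:sharp}
(a) There is a model satisfying the conditions of Theorem~\ref{thm:main} in which the oracle limit for $\beta_t$ is $\mathcal N(0,1)$, but $\sqrt n(\wh\beta_t(k)-\beta_t)\to\mathcal N(0,1/(1-c))$ whenever $k/n\to c\in(0,1)$.
(b) There is a rank-one model with bounded node variables, whose edges have finite moments of every order below two, in which $\wh\beta_t(1)$ is inconsistent while the oracle is consistent.
\end{proposition}

The next bound applies to all estimators. Let $\mathcal M_n(\rho,s,s')$ consist of the models of Example~\ref{ex:rdpg}, in any finite dimension, that have scalar $V_i$ and satisfy the hypotheses of Theorem~\ref{thm:rate}(a). We take $B$ to be at least a suitable absolute constant.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that for all large $n$, all $\rho\in[n^{-1}\log n,1]$, $s\in(0,1]$ and $s'\in[0,1]$,
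\[
\inf_{\widetilde\beta}\ \sup_{\mathcal M_n(\rho,s,s')}\
\PP\left\{|\widetilde\beta-\beta_v|\ge c\left(\frac1{\sqrt n}+\frac{(n\rho)^{-(s+s')/2}}{\log^8n}\right)\right\}\ge\frac13,
\]
where the infimum is over all functions $\widetilde\beta$ of $(A,W,Y)$.
\end{theorem}

Theorem~\ref{thm:rate}(a) holds along every sequence of models, and hence uniformly over $\mathcal M_n$. By Proposition~\ref{prop:window}(b), the choice $k=\lceil\sqrt n\rceil$ is therefore minimax up to the logarithmic factor, without knowledge of $d$, $\rho$, $s$ or $s'$. For dense networks, uniform root-$n$ estimation is possible if and only if $s+s'\ge1$. Theorem~\ref{thm:main} lies on this boundary, at $(s,s')=(1,0)$.

\section{Discussion}

We draw three conclusions.

\textbf{The rank need not be estimated.} It is enough to keep the eigenvectors whose eigenvalues stand above the noise. Keeping $o(n)$ more has no first-order cost.

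\textbf{The dimension may be chosen from a sensitivity curve.} Over a window, the whole curve of estimates is flat to within $o_P(n^{-1/2})$. Selecting a point on it does not invalidate the confidence interval.

\textbf{Smoothness determines what is possible.} If outcomes and treatment both depend heavily on traits that barely affect the network, no method adjusts for those traits at the parametric rate.

Some questions remain. Theorem~\ref{thm:main} concerns a fixed law. For sparse networks and $k>d$, our normal limit requires $s'>0$. The lower bound loses a logarithmic factor, and it uses a many-valued treatment and a rank of order $\log n$, so it does not address classes of bounded rank.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rate}}

Let $V$ be all of $W$ for Theorem~\ref{thm:main}, and $W$ without the intercept for Theorem~\ref{thm:rate}. Put $m(Z_i)=\E[V_i\mid Z_i]$ and $U=V-\bv m$. Let $P_k$ be the projection onto the span of the columns of $\wh D$ other than $V$, and put $M_k=I-P_k$ and $\wh R=M_kV$. The $P_k$ increase with $k$, are functions of $A$, and have rank at most $k+1$. Also $\|M_kA\|\le|\lambda_{k+1}|$. When $\wh R$ has full column rank, the Frisch--Waugh--Lovell theorem gives
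\begin{equation}\label{eq:fwl}
\wh\beta_v-\beta_v=(\wh R^T\wh R)^{-1}\wh R^T(\eps+\bv g),\qquad
\wh\Sigma_v=n(\wh R^T\wh R)^{-1}(\wh\eps\circ\wh R)^T(\wh\eps\circ\wh R)(\wh R^T\wh R)^{-1}.
\end{equation}

The proofs rest on five lemmas, which we state first. The first provides uniformity in $k$.

\begin{lemma}[Maximal inequalities]\label{lem:max}
Let $A$ and $y,y'\in\R^n$ be measurable with respect to a $\sigma$-field $\cG$. Put $y_k=y-P_ky'$ and $y_*=\max_k\|y_k\|$. Let $\zeta\in\R^n$ satisfy $\E[\zeta_i^4\mid\cG]\le C$. Then
\begin{enumerate}
\item[(a)] $\max_k\|y_k\circ\zeta\|=O_P(y_*)$.
\end{enumerate}
If the $\zeta_i$ are also independent and centered given $\cG$, then
\begin{enumerate}
\item[(b)] $\max_k|y_k^T\zeta|=O_P(y_*)$ and $\max_k\|y_k\circ M_k\zeta\|=O_P(y_*)$;
\item[(c)] $\E[\max_k\|y\circ P_k\zeta\|^2\mid\cG]\le C\sum_iy_i^2(P_{\ku})_{ii}$, where $y_i$ denotes the $i$th entry of $y$.
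\end{enumerate}
\end{lemma}

The second reduces the regression problem to the action of $M_k$ on functions of the types.

\begin{lemma}[Reduction]\label{lem:reduce}
Let $R=U+\bv r$ for a function $r$ of the type. Suppose that $\|R_1\|^2$ is uniformly integrable in $n$ and that $\Sigma_R^{-1}$ is bounded. Put $x_k=M_k\bv g$ and $y_k=M_k\bv m-\bv r$, with maximal norms $x_*$ and $y_*$. If
\begin{equation}\label{eq:cond}
x_*+y_*+x_*\big(y_*+\max_i\|r(Z_i)\|\big)+\max_k\|\bv r^Tx_k\|=o_P(\sqrt n),
\end{equation}
then \eqref{eq:oracle} holds, and
\begin{equation}\label{eq:resid}
\max_k\big(\|\wh R-R\|+\|\wh\eps\circ\wh R-\eps\circ R\|+\|(\wh\eps-\eps)\circ W\|\big)=o_P(\sqrt n).
\end{equation}
\end{lemma}

The third shows that the embedding captures functions in $\cH$. For $h\in L^2(F)$, define $e_h\in\R^n$ by
\[
(e_h)_i=\frac1{n-1}\sum_{j\ne i}A_{ij}h(Z_j)-(Kh)(Z_i).
\]
Given $Z_i$, the summands are i.i.d.\ with mean $(Kh)(Z_i)$. Hence
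\begin{equation}\label{eq:eh}
\E\|e_h\|^2\le2\sigma^2\|h\|_2^2 .
\end{equation}

\begin{lemma}[Approximation]\label{lem:approx}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f=|K|^sh$ with $0<s\le1$. Over a window, $\max_k\|M_k\bv f\|=O_P(\sqrt n\,\tau^s\|h\|_2)$, uniformly in $h$. If $s<1$, $K$ and $h$ are fixed, and $\tau\to0$, then the maximum is $o_P(\sqrt n\,\tau^s)$.
\item[(b)] Let $K$ be fixed, $V=W$ and $|\lambda_{\kl+1}|=o_P(n)$. If $K\phi=\mu\phi$ with $\mu\ne0$, then
\[
\max_k\|M_k\bv\phi\|=O_P(\sigma),\qquad \max_k\|\mu M_k\bv\phi+M_ke_\phi\|=o_P(\sigma).
\]
\item[(c)] Let $K$ be fixed with $d<\infty$. Suppose that the edge law is fixed, or that Example~\ref{ex:rdpg} holds with $n\rho/\sqrt n\to\infty$. Then $N=A-\sum_j\mu_j\bv\phi_j\bv\phi_j^T$ satisfies $|\lambda_{d+1}|\le\|N\|=o_P(n)$.
\end{enumerate}
\end{lemma}

The fourth is the central step. It shows that the embedding does not capture functions orthogonal to $\cH$.

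\begin{lemma}[Superfluous eigenvectors]\label{lem:deloc}
Let Assumption~\ref{ass:net} hold with fixed laws and $\E v(Z_1,Z_2)>0$. If $r\in L^2(F)$, $Kr=0$ and $\ku=o(n)$, then
\[
\sum_{j\le\ku}(u_j^T\bv r)^2=o_P(n).
\]
Moreover, the empirical spectral distribution of $A/\sqrt n$ converges weakly in probability to a measure supported in $[-2\sigma,2\sigma]$.
\end{lemma}

The last lemma treats the correct dimension.

\begin{lemma}[Leading eigenvectors]\label{lem:lead}
In the setting of Lemma~\ref{lem:approx}(c), let $\kappa(Z_i,Z_j)=X_iX_j^T$ with $X_i\in\R^d$, and take $\sigma\ge1$. Suppose that the law of the nodes is fixed, that $\E\|W_1\|^4+\E Y_1^4<\infty$, and that $(W_1,X_1)$ has a nonsingular second moment matrix. Then there are orthogonal $Q_n$ such that $\Delta=\wh X_dQ_n^T-X$ has $\|\Delta\|=O_P(\sigma)$. The coefficient estimates computed from $\wh X_dQ_n^T$ and from $X$ differ by $o_P(n^{-1/2})$, and the sandwich estimates differ by $o_P(1)$.
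\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We verify \eqref{eq:cond} with $r=m-\Pi m$, arguing for each coordinate of $r$ separately. Note that $Kr=0$, and that $\max_i|r(Z_i)|=o_P(\sqrt n)$ because $r\in L^2(F)$. For either kind of range, $|\lambda_{\kl+1}|=o_P(n)$, by definition or by Lemma~\ref{lem:approx}(c).

Approximate $\Pi m$ in $L^2(F)$ by a finite combination of eigenfunctions. Lemma~\ref{lem:approx}(b) and $\|M_k\|\le1$ give $\max_k\|M_k(\bv m-\bv r)\|=o_P(\sqrt n)$. Since $y_k=M_k(\bv m-\bv r)-P_k\bv r$, Lemma~\ref{lem:deloc} yields $y_*=o_P(\sqrt n)$.

Next let $K\phi=\mu\phi$ with $\mu\ne0$. By Lemma~\ref{lem:approx}(b), uniformly in $k$,
\begin{equation}\label{eq:cross}
\mu\,\bv r^TM_k\bv\phi=-\bv r^Te_\phi+(P_k\bv r)^Te_\phi+o_P(\sqrt n).
\end{equation}
The second term on the right is $o_P(\sqrt n)$ by Lemma~\ref{lem:deloc} and \eqref{eq:eh}. For the first,
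\[
\bv r^Te_\phi=\frac1{n-1}\sum_{i\ne j}r(Z_i)\{A_{ij}\phi(Z_j)-\mu\phi(Z_i)\}.
\]
Each summand is square integrable. It is centered given $Z_i$ because $K\phi=\mu\phi$. It is centered given $Z_j$ because $Kr=0$ and $r\perp\phi$. Summands with different unordered pairs $\{i,j\}$ are therefore uncorrelated, and $\bv r^Te_\phi=O_P(1)$. So \eqref{eq:cross} is $o_P(\sqrt n)$.

We may assume $h\in\cH$. Let $h_L$ be its projection onto the first $L$ eigenfunctions, and write $g=Kh_L+K(h-h_L)$. The first part contributes $O_P(1)$ to $x_*$ and $o_P(\sqrt n)$ to $\max_k|\bv r^Tx_k|$. If $d<\infty$, the second part vanishes at $L=d$. Otherwise we are in a window, and Lemma~\ref{lem:approx}(a) with $s=1$ bounds its two contributions by $O_P(\|h-h_L\|_2)$ and $O_P(\sqrt n\|h-h_L\|_2)$, uniformly in $L$. Letting $n\to\infty$ and then $L\to\infty$ gives $x_*=O_P(1)$ and $\max_k|\bv r^Tx_k|=o_P(\sqrt n)$. This proves \eqref{eq:cond}, and Lemma~\ref{lem:reduce} applies.

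(b) We may take $\kl=d$. Let $\check X=\wh X_dQ_n^T$ be as in Lemma~\ref{lem:lead}, and let $\check\beta_x(k)$ be its coefficient. The relevant parts of $\wh\Theta(k)$ and $\wh\Sigma_\Theta(k)$ do not depend on $k$, so that lemma covers them. The other columns of $\wh X_k$ are orthogonal to $\check X$, so the normal equations give
\[
\wh\beta_w(k)=(\wh R^T\wh R)^{-1}\wh R^TY,\qquad
\check\beta_x(k)=(\check X^T\check X)^{-1}\check X^T\{Y-W\wh\beta_w(k)\}.
\]
By (a), both are within $o_P(n^{-1/2})$ of their values at $k=d$, uniformly in $k$.

The display writes the two estimates jointly as $\Gamma_k[\wh R,\check X]^TY/n$. Here $\Gamma_k$ is a continuous function of $\wh R^T\wh R/n$, $\check X^T\check X/n$ and $\check X^TW/n$, so it converges uniformly to a constant. The sandwich block is $\Gamma_kH_k^TH_k\Gamma_k^T/n$ with $H_k=\wh\eps\circ[\wh R,\check X]$. Since $X_i$ is bounded and $W$ contains the intercept, \eqref{eq:resid} gives
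\[
\|\wh\eps\circ\check X-\eps\circ X\|\le C\|\wh\eps-\eps\|+\|\Delta\|\max_i|\wh\eps_i|=o_P(\sqrt n).
\]
Hence $\max_k\|H_k-\eps\circ[R,X]\|=o_P(\sqrt n)$, and the sandwich block is uniformly within $o_P(1)$ of its value at $k=d$. Lemma~\ref{lem:lead} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Use the notation of Lemma~\ref{lem:reduce} with $r=0$. Since $M_k$ annihilates constants, Lemma~\ref{lem:approx}(a) gives $x_*=O_P(\sqrt n\,\tau^s)$ and $y_*=O_P(\sqrt n\,\tau^{s'})$. For $s'=0$, the second bound holds because $m$ is bounded.

(a) We have $\wh R=M_kU+y_k$ and $M_ky_k=y_k$. Thus
\[
\wh R^T\wh R\succeq U^TU-U^TP_{\ku}U+U^Ty_k+y_k^TU=n\Sigma_R+o_P(n)
\]
uniformly in $k$, by $\E\|P_{\ku}U\|_F^2\le C(\ku+1)$ and Lemma~\ref{lem:max}(b) with $\cG=\sigma(Z,A)$. The same lemma gives $\wh R^T\bv g=U^Tx_k+y_k^Tx_k=O_P(\sqrt n+n\tau^{s+s'})$. With $\cG=\sigma(Z,W,A)$ it gives $\wh R^T\eps=O_P(\sqrt n)$. Now apply \eqref{eq:fwl}.

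(b) Both $x_*$ and $y_*$ are $o_P(\sqrt n)$, and $x_*y_*=O_P(n\tau^{s+s'})$. In the case of fixed laws with $s+s'<2$, Lemma~\ref{lem:approx}(a) improves this product to $o_P(n\tau^{s+s'})$. In either case \eqref{eq:cond} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
In (a), Lemma~\ref{lem:deloc} gives $\kl=o_P(n)$, so some deterministic $\ku=o(n)$ exceeds $\kl$ with probability tending to one. For (b), Theorem 5.2 of \citet{leirinaldo} states that an adjacency matrix with independent edges of probability at most $\rho\ge n^{-1}\log n$ is within $C\sqrt{n\rho}$ of its mean in spectral norm, with probability at least $1-1/n$. Hence $\|A-XX^T\|=O_P(\sigma\sqrt n)$. The $(k+1)$th eigenvalue of $XX^T$ is zero if $k\ge d$, and is always at most $\tr(XX^T)/k\le n/k$. Weyl's inequality gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deloc}}

Let $S$ be the integral operator with kernel $v$, where $0\le v\le\sigma^2$. We use the following facts from Theorem 2.1 of \citet{aek}. For $\im z>0$, the equation
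\begin{equation}\label{eq:qve}
-1/a=z+Sa
\end{equation}
has a unique bounded solution $a=a_z(x)$ with positive imaginary part, and this solution is analytic in $z$. It has the form $a_z(x)=\int(t-z)^{-1}\nu_x(dt)$ for symmetric probability measures $\nu_x$ on $[-2\sigma,2\sigma]$. Finally, $\|a_z\|_2\le2/|z|$.

Put $\nu=\int\nu_x\,F(dx)$, and let $t_*$ be the largest point of its support. Expanding \eqref{eq:qve} at infinity shows that $\nu$ has second moment $\E v(Z_1,Z_2)$, so $t_*>0$. For almost every $x$, $\nu_x$ is supported in $[-t_*,t_*]$.

Fix $z$ with $\eta=\im z>0$. Let $G=(A/\sqrt n-z)^{-1}$, and let $G'$ be the same resolvent after deleting node $1$. Both are symmetric and have norm at most $1/\eta$. Let $\alpha=(A_{1j})_{j\ge2}/\sqrt n$. Constants in Steps 1--3 may depend on $z$.

\paragraph{Step 1: The resolvent is small on $\cH$.}
If $f=Kh+f_0$, then
\[
\|G\bv f\|\le\frac{\|GA\|\,\|\bv h\|}{n-1}+\frac{\|e_h\|+\|\bv f_0\|}{\eta},
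\qquad \|GA\|\le\sqrt n\,(1+|z|/\eta).
\]
The range of $K$ is dense in $\cH$, so \eqref{eq:eh} gives
\begin{equation}\label{eq:small}
\E\|G\bv f\|^2=o(n)\qquad\text{for every }f\in\cH .
\end{equation}
The same holds for $G'$, and for complex-valued $f$.

\paragraph{Step 2: The diagonal of the resolvent.}
This step is the classical Schur complement argument, with \eqref{eq:small} used to remove the mean. We have $1/G_{11}=-z-\alpha^TG'\alpha$. Write $\sqrt n\,\alpha_j=\kappa(Z_1,Z_j)+\xi_j$. For almost every $x$, the function $\kappa(x,\cdot)$ is orthogonal to a countable basis of $\ker K$, and so lies in $\cH$. Condition on $Z_1$ and apply \eqref{eq:small} to $G'$. This gives $\alpha^TG'\alpha=\xi^TG'\xi/n+o_P(1)$.

Let $\cG$ be generated by all the types and by the edges that avoid node $1$. Given $\cG$, the $\xi_j$ are independent and centered, with variances $v(Z_1,Z_j)$. The off-diagonal part of $\xi^TG'\xi/n$ has second moment at most $2\sigma^4/(n\eta^2)$. For the diagonal part, truncating $\xi_j^2$ at any level $L$ gives
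\[
\E\Big|\frac1n\sum_{j\ge2}\{\xi_j^2-v(Z_1,Z_j)\}G'_{jj}\Big|
\le\frac1\eta\Big(\frac L{\sqrt n}+2\,\E[\xi_2^2\,1\{\xi_2^2>L\}]\Big).
\]
Therefore $1/G_{11}=-z-n^{-1}\sum_{j\ge2}v(Z_1,Z_j)G'_{jj}+o_P(1)$.

Generate the edges from the types and independent uniform variables. Group each $Z_j$ with the uniforms for the pairs $(i,j)$, $i<j$. Resampling one group, or setting one row and column of $A$ to zero, changes $G$ by a matrix of rank at most two and norm at most $2/\eta$. For bounded $f$, it thus changes $n^{-1}\sum_jf(Z_j)G_{jj}$ by at most $C\sup|f|/n$. By the Efron--Stein inequality, this average has variance at most $C\sup|f|^2/n$, and replacing $G$ by $G'$ changes it by at most $C\sup|f|/n$. Put $a_n(x)=\E[G_{11}\mid Z_1=x]$. Taking $f=v(x,\cdot)$, and using the independence of $Z_1$ from the rest of the network, we obtain
\[
1/G_{11}=-z-(Sa_n)(Z_1)+o_P(1).
\]

Both $G_{11}$ and $1/(z+Sa_n)$ are bounded by $1/\eta$, so $\|a_n+1/(z+Sa_n)\|_2\to0$. On functions with nonnegative imaginary part, the map $b\mapsto-1/(z+Sb)$ is Lipschitz in $L^2(F)$ with constant $\sigma^2/\eta^2$. Hence $a_n\to a$ in $L^2(F)$ when $\eta>\sigma$. By Vitali's theorem, the same holds for all $\eta>0$. We conclude that
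\begin{equation}\label{eq:diag}
1/G_{11}=1/a(Z_1)+o_P(1).
\end{equation}
Taking $f=1$ gives $n^{-1}\tr G\to\int a\,dF$ in probability. So the empirical spectral distribution converges to $\nu$, which is the second claim of the lemma.

\paragraph{Step 3: The resolvent in the direction $r$.}
Let $w=G\bv r$ and $w'=G'(r(Z_j))_{j\ge2}$. Block inversion gives
\begin{equation}\label{eq:block}
w_1/G_{11}=r(Z_1)-\alpha^Tw'.
\end{equation}
By exchangeability, $\E|w_1|^2=\E\|w\|^2/n\le\|r\|_2^2/\eta^2$.

We first check that \eqref{eq:block} is bounded in $L^2$. Given $\cG$, the variable $\alpha^Tw'$ has some mean $q$, and variance at most $\varsigma^2=\sigma^2\|w'\|^2/n$, where $\E\varsigma^2\le C$. With conditional probability at least $1/2$, both $|\alpha^Tw'-q|\le2\varsigma$ and $\|\alpha\|^2\le4\sigma^2$. On that event $|1/G_{11}|\le|z|+4\sigma^2/\eta$, so \eqref{eq:block} gives
\[
|q|\le2\varsigma+|r(Z_1)|+C|w_1|.
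\]
Square this, multiply by the indicator of the event and take expectations. Since $q$ is $\cG$-measurable, we get $\E|q|^2\le C$, and hence $\E|\alpha^Tw'|^2\le C$.

Now let $f$ be any complex-valued element of $\ker K$. Conditioning on the types and edges of nodes $2,\dots,n$ gives
\[
\E[f(Z_1)\alpha^Tw']=n^{-1/2}\sum_{j\ge2}\E[(Kf)(Z_j)w'_j]=0 .
\]
So $\E[f(Z_1)w_1/G_{11}]=\int fr\,dF$ exactly. By \eqref{eq:qve}, $1/a$ is bounded. Thus $w_1\{1/G_{11}-1/a(Z_1)\}$ is bounded in $L^2$, and by \eqref{eq:diag} it tends to zero in probability. Its product with the square-integrable variable $f(Z_1)$ is uniformly integrable. Hence
\begin{equation}\label{eq:test}
\E[(f/a)(Z_1)\,w_1]\to\int fr\,dF .
\end{equation}

Equation \eqref{eq:qve} also gives $-\im(1/a)\ge\eta$. By the Lax--Milgram theorem on $\ker K=\cH^\perp$, there is $f=f_z\in\ker K$ with $f/a-r\in\cH$. Exchangeability and \eqref{eq:small} give $\E[(f/a-r)(Z_1)\,w_1]\to0$. Subtracting this from \eqref{eq:test} yields
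\begin{equation}\label{eq:psi}
\frac1n\E[\bv r^TG\bv r]=\E[r(Z_1)w_1]\to\psi(z):=\int f_zr\,dF .
\end{equation}
The left side is the Stieltjes transform of the measure
\[
\omega_n=\frac1n\,\E\sum_j(u_j^T\bv r)^2\,\delta_{\lambda_j/\sqrt n}.
\]
This measure has mass $\|r\|_2^2$. Since $A\bv r=(n-1)e_r$, its second moment is at most $2\sigma^2\|r\|_2^2$. So $\omega_n$ converges weakly to a measure $\omega$ with Stieltjes transform $\psi$.

\paragraph{Step 4: No mass at or beyond the edge.}
Let $z=t+i\eta$ with $|t|\ge t_*$, and let $f=f_z$. Since $\bar f\in\ker K$ and $r$ is real,
\[
\overline{\psi(z)}=\int\frac{|f|^2}{a}\,dF .
\]
Almost every $\nu_x$ is supported on the same side of $t$, so the values of $1/a$ lie in a single closed quadrant. Put $I_1=\int|f|^2/|a|\,dF$ and $I_2=\int r^2|a|\,dF$. The quadrant property and the Cauchy--Schwarz inequality give
\[
I_1/\sqrt2\le|\psi(z)|\le\sqrt{I_1I_2}.
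\]
Thus $I_1\le2I_2$ and $|\psi(z)|\le\sqrt2\,I_2$.

Suppose $|t|=t_*$. Then $\eta|a|\le1$ and $\|\eta a\|_2\le2\eta/t_*$, so $\eta I_2\to0$ as $\eta\downarrow0$ by dominated convergence. Hence $\omega(\{t\})=\lim_{\eta\downarrow0}\eta\im\psi(t+i\eta)=0$.

Suppose $|t|>t_*$. Then $|a|\le1/(|t|-t_*)$ and $\im a\le\eta|a|/(|t|-t_*)$, so
\[
|\im\psi(z)|\le\frac{\eta I_1}{|t|-t_*}\le\frac{2\eta\|r\|_2^2}{(|t|-t_*)^2}.
\]
Stieltjes inversion now shows that $\omega\{x:|x|\ge t_*\}=0$.

To finish, fix $0<t<t_*$. Since $\nu\{|x|>t\}>0$ and $\ku=o(n)$, Step 2 gives $|\lambda_{\ku}|\ge t\sqrt n$ with probability tending to one. On that event,
\[
\frac1n\sum_{j\le\ku}(u_j^T\bv r)^2\le\frac1n\sum_{j:|\lambda_j|\ge t\sqrt n}(u_j^T\bv r)^2 .
\]
The expectation of the right side has limit superior at most $\omega\{|x|\ge t\}$. This tends to zero as $t\uparrow t_*$, and Markov's inequality completes the proof. \qed

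\subsection{Proof of Lemma \ref{lem:reduce}}

All bounds are uniform in $k$. We apply Lemma~\ref{lem:max} with $\cG=\sigma(Z,W,A)$ when $\zeta=\eps$, and with $\cG=\sigma(Z,A)$ when $\zeta$ is a column of $U$ or $W$. The vectors $x_k$ and the columns of $\wh R-R=(V-R)-P_kV$ have the form required there.

We have $\wh R-R=y_k-P_kU$ and $\E\|P_{\ku}U\|_F^2\le C(\ku+1)$. Hence $\|\wh R-R\|=o_P(\sqrt n)$ and $\wh R^T\wh R/n=\Sigma_R+o_P(1)$. Lemma~\ref{lem:max}(b) and \eqref{eq:cond} give
\[
(\wh R-R)^T\eps=o_P(\sqrt n),\qquad
\wh R^T\bv g=U^Tx_k+\bv r^Tx_k+y_k^Tx_k=o_P(\sqrt n).
\]
By \eqref{eq:fwl}, the first half of \eqref{eq:oracle} follows. In particular, $b=\wh R(\wh\beta_v-\beta_v)$ has norm $O_P(1)$.

The residual vector is $\wh\eps=M_k\eps+x_k-b$. Therefore
\[
\wh\eps\circ\wh R-\eps\circ R
=(M_k\eps)\circ(\wh R-R)-(P_k\eps)\circ R+x_k\circ(M_kU+\bv r+y_k)-b\circ\wh R .
\]
Each of the four terms is $o_P(\sqrt n)$. For the first, use Lemma~\ref{lem:max}(b). For the second, use Lemma~\ref{lem:max}(c), uniform integrability and the bound
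\[
\sum_i\|R_i\|^2(P_{\ku})_{ii}\le L(\ku+1)+\sum_i\|R_i\|^2\,1\{\|R_i\|^2>L\},
\]
which holds for every $L$. For the third, use Lemma~\ref{lem:max}(b) and \eqref{eq:cond}. For the fourth, use $\max_i\|\wh R_i\|\le\max_i\|R_i\|+\|\wh R-R\|=o_P(\sqrt n)$.

Similarly, $(\wh\eps-\eps)\circ W=(-P_k\eps+x_k-b)\circ W$ is $o_P(\sqrt n)$, where Lemma~\ref{lem:max}(a) handles $x_k\circ W$. This proves \eqref{eq:resid}. Finally, $\eps_1^2\|R_1\|^2$ is uniformly integrable, so the law of large numbers and \eqref{eq:fwl} give the second half of \eqref{eq:oracle}. \qed

\subsection{Proofs of the Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We use a special case of Theorem 1 of \citet{moricz}. If real random variables $S_k$ satisfy $\E|S_k-S_j|^4\le(t_k-t_j)^2$ for all $j\le k$ and a nondecreasing sequence $t_k$, then
\[
\E\max_k|S_k-S_{\kl}|^4\le C(t_{\ku}-t_{\kl})^2
\]
with an absolute constant $C$. All expectations below are conditional on $\cG$. Put $t_k=\|(P_k-P_{\kl})y'\|^2$. Since the projections are nested, $\|y_k-y_j\|^2=t_k-t_j$ for $j\le k$, and $t_{\ku}\le4y_*^2$.

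For any fixed $x\in\R^n$, the Cauchy--Schwarz inequality gives $\E\|x\circ\zeta\|^4\le C\|x\|^4$. Taking $S_k=\|y_k\circ\zeta\|$ gives $\E\max_kS_k^4\le Cy_*^4$, which proves (a).

If the $\zeta_i$ are independent and centered, then $\E(x^T\zeta)^4\le C\|x\|^4$. Taking $S_k=y_k^T\zeta$ gives $\E\max_k|y_k^T\zeta|^4\le Cy_*^4$, which is the first claim of (b). Apply this bound with $y_k$ equal to the $i$th column of $M_k$, and then of $P_k$:
\[
\E\max_k(M_k\zeta)_i^4\le C,\qquad \E\max_k(P_k\zeta)_i^4\le C(P_{\ku})_{ii}^2 .
\]
The second inequality gives (c). The first allows us to apply (a) to the vector with entries $\max_k|(M_k\zeta)_i|$, which gives the rest of (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(a) Let $h_j=\int h\phi_j\,dF$. Write $f=f_0+Kh'$, where
\[
f_0=\sum_{|\mu_j|\le\tau}|\mu_j|^sh_j\phi_j,\qquad
h'=\sum_{|\mu_j|>\tau}|\mu_j|^s\mu_j^{-1}h_j\phi_j .
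\]
By \eqref{eq:eh}, Markov's inequality and the definition of a window,
\[
\max_k\|M_k\bv f\|\le\|\bv f_0\|+\|e_{h'}\|+\frac{|\lambda_{\kl+1}|}{n-1}\|\bv h'\|
=O_P\big(\sqrt n\,(\|f_0\|_2+\tau\|h'\|_2)\big).
\]
Also
\[
\|f_0\|_2^2+\tau^2\|h'\|_2^2=\tau^{2s}\sum_jh_j^2\min\{|\mu_j/\tau|^{2s},\,|\tau/\mu_j|^{2-2s}\}.
\]
The sum is at most $\|h\|_2^2$. If $s<1$ and $K$ and $h$ are fixed, it tends to zero with $\tau$ by dominated convergence.

(b) Here $M_k$ commutes with $A$, so
\[
\mu M_k\bv\phi+M_ke_\phi=\frac{M_kA}{n-1}\,M_k\bv\phi .
\]
Since $\max_k\|M_kA\|=o_P(n)$, both claims follow from \eqref{eq:eh}.

(c) The first inequality is Weyl's. The diagonal of $N$ is bounded. Its entries above the diagonal are independent and centered given the types. For a fixed edge law, truncate these entries at level $L$ and recenter them conditionally. This splits the off-diagonal part as $N'+N''$, with
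\[
\E\tr(N')^4\le CL^4n^3,\qquad \E\|N''\|_F^2\le n^2\,\E[N_{12}^2\,1\{|N_{12}|>L\}].
\]
Let $n\to\infty$ and then $L\to\infty$. In Example~\ref{ex:rdpg}, the fourth power of the off-diagonal part has expected trace at most $C(n^3\sigma^4+n^2\sigma^6)=o(n^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Here $N=A-XX^T$ and $\sigma^2=o(\sqrt n)$. If $y$ and $y'$ are unit vectors that depend only on the node variables, a second moment calculation gives
\[
\|Ny\|=O_P(\sigma\sqrt n),\qquad y^TNy'=O_P(\sigma).
\]
Let $\wh\Phi=[u_1,\dots,u_d]$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. By Weyl's inequality, these eigenvalues are positive and of exact order $n$ with probability tending to one. Let $\Phi$ be an orthonormal basis for the columns of $X$, chosen as a function of $X$. Lemma~\ref{lem:approx}(b) gives $\|(I-\wh\Phi\wh\Phi^T)\Phi\|=O_P(\tau)$. The two subspaces have equal dimension, so also $\|(I-\Phi\Phi^T)\wh\Phi\|=O_P(\tau)$. Split $\wh\Phi$ into its components along $\Phi$ and orthogonal to $\Phi$. Using $\|N\|=o_P(n)$, we obtain in turn
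\[
\|N\wh\Phi\|=O_P(\sigma\sqrt n),\qquad
\|y^TN\wh\Phi\|=O_P(\sigma^2),\qquad
\|\wh\Phi^TN\wh\Phi\|=O_P(\sigma^2).
\]

Put $H=X^T\wh\Phi\Lambda^{-1/2}$. Then
\[
\wh X_d=XH+N\wh\Phi\Lambda^{-1/2},\qquad
H^TH=I-\Lambda^{-1/2}\wh\Phi^TN\wh\Phi\Lambda^{-1/2}=I+O_P(\sigma^2/n).
\]
So the orthogonal polar factor $Q_n$ of $H$ satisfies $\|H-Q_n\|=O_P(\sigma^2/n)$. It follows that $\|\Delta\|=O_P(\sigma)$ and $\|y^T\Delta\|=O_P(\sigma^2/\sqrt n)$.

Take $y$ to be the normalized columns of $[W,X,Y]$. Replacing $X$ by $X+\Delta$ then changes the empirical second moments of $(W,X,Y)$ by $O_P(\sigma^2/n)=o_P(n^{-1/2})$. This proves the claim about the coefficients. Moreover, $\sum_i\|\Delta_i\|^4\le\|\Delta\|_F^4=o_P(n)$. By H\"older's inequality, the empirical fourth moments change by $o_P(1)$. The sandwich estimates are continuous functions of the empirical second and fourth moments, which completes the proof.
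\end{proof}

\section{Proof for the Causal Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:nie}]
Since $W^T\wh\eps=0$, we have $\wh\Theta\wh\beta_x=W^\dagger Y-\wh\beta_w$. Let $\wh a$ and $\wh b$ be the treatment columns of $W(W^TW/n)^{-1}$ and $\wh R(\wh R^T\wh R/n)^{-1}$. Then, identically in $Y$,
\begin{equation}\label{eq:nie}
\wh\gamma_t(k)=(\wh a-\wh b)^TY/n .
\end{equation}
Let $a$ and $b$ be the treatment columns of $W(\E W_1^TW_1)^{-1}$ and $R\Sigma_R^{-1}$. The first inverse exists because $\Sigma_R$ is nonsingular. Put $\xi=\bv g-W\gamma$. The usual expansion of $W^\dagger Y$ about $\beta_w+\gamma$, together with \eqref{eq:oracle}, gives the first claim with
\[
\chi_i=a_i\xi_i+(a_i-b_i)\eps_i .
\]
Both summands are square integrable by Assumption~\ref{ass:out}. They are uncorrelated because $\E[\eps_i\mid W_i,Z_i]=0$.

The residual matrix of the mediator regression, multiplied by $\wh\beta_x$, is
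\[
\wh\xi=(I-WW^\dagger)\wh X_k\wh\beta_x=(I-WW^\dagger)Y-\wh\eps
=\xi+(\eps-\wh\eps)-WW^\dagger(\xi+\eps).
\]
The definition of the sandwich estimators and \eqref{eq:nie} therefore give
\[
\wh\sigma^2_{\rm nie}(k)=\frac1n\|\wh a\circ\wh\xi\|^2+\frac1n\|(\wh a-\wh b)\circ\wh\eps\|^2 .
\]
We have $W^\dagger(\xi+\eps)=O_P(n^{-1/2})$. By \eqref{eq:resid}, the two vectors in the last display are uniformly within $o_P(\sqrt n)$ of $a\circ\xi$ and $(a-b)\circ\eps$. The law of large numbers gives the second claim.
\end{proof}

\section{Proofs of the Sharpness Results}

\subsection{Proof of Proposition \ref{prop:sharp}}

The two examples adapt known phenomena: variance inflation from many controls \citep{cjn}, and the domination of a heavy-tailed spectrum by the largest entries \citep{soshnikov}. In both, $X_i$ is uniform on $\{1,2\}$, $W_i=(1,T_i)$ and $A_{ij}=X_iX_j+E_{ij}$. The $E_{ij}$, $i<j$, are i.i.d.\ and independent of the nodes, and $\beta_t=0$.

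(a) Let $E_{ij}$, $T_i$ and $Y_i$ be independent standard normal variables, independent of $X$. The matrix $A$ is almost surely nonsingular. Let $M$ project onto the orthogonal complement of $[1,\wh X_k]$. Given $(A,T)$, the estimate $\wh\beta_t(k)$ is centered normal with variance $1/(T^TMT)$. Given $A$, the variable $T^TMT$ is chi-squared with $n-k+O(1)$ degrees of freedom. The claim follows.

(b) Let $E_{ij}$ be symmetric with $\PP(|E_{ij}|>t)=t^{-2}$ for $t\ge1$. Let $T_i$ be Bernoulli with conditional mean $X_i/3$, and let $Y_i$ be $X_i$ plus an independent random sign. The slope in the regression of $Y$ on $[1,T]$ converges to $1/3$.

Fix $L$. The event $\max_{i<j}|E_{ij}|>Ln$ has limiting probability $1-e^{-1/(2L^2)}>0$, and on it $|\lambda_1|\ge Ln-4$. Let $y$ be a column of $[1,T,Y]$, so that its entries are bounded by $3$. Averaging over the signs of the $E_{ij}$ gives $\|Ey\|=O_P(\|E\|_F)$. Also $\|E\|_F^{3/2}\le\sum_{i,j}|E_{ij}|^{3/2}=O_P(n^2)$, so $\|Ey\|=o_P(n^{3/2})$. On the event above, apart from a set of vanishing probability,
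\[
|u_1^Ty|\le\|Ay\|/|\lambda_1|\le13\sqrt n/L .
\]
Projecting out $u_1$ thus changes each empirical second moment of $[1,T,Y]$ by at most $169/L^2$. For large fixed $L$, we get $\wh\beta_t(1)>1/6$ with probability bounded away from zero. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to prove the bound for each of the two terms separately. For the first, let $V_i$ be a random sign independent of $Z_i$, let $g=0$, and let $\eps_i$ be standard normal. The models with $\beta_v=0$ and $\beta_v=1/(2\sqrt n)$ have Kullback--Leibler divergence $1/8$, and hence total variation distance at most $1/4$. Le Cam's two-point bound applies.

For the second term we construct two models, indexed by $\theta\in\{0,1\}$. One confounding trait is absent from the network when $\theta=0$ and faintly present when $\theta=1$. We match spectral moments using Chebyshev nodes, a device also used in spectrum estimation \citep{kong}. We then compare the network with an erasure channel, following the information percolation method of \citet{pw}; see also \citet{abbe}.

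\paragraph{Step 1: The two models.}
Put $J=\lceil\log n\rceil$, $\delta=(8e^3n\rho)^{-1/2}\le1/2$ and
\[
x_l=x_l^\theta=1-\cos\frac{(2l+\theta)\pi}J,\qquad l=0,\dots,J-1 .
\]
The sum of a trigonometric polynomial of degree below $J$ over $J$ equally spaced angles does not depend on their offset. So the power sums of the $x_l$ of orders $1,\dots,J-1$ do not depend on $\theta$, and $\sum_lx_l=J$. We have $x_0^0=0$, and every other $x_l^\theta$ is at least $2/J^2$.

Give node $i$ independent random signs $\zeta_{i0},\dots,\zeta_{i,J-1}$, and set
\[
Z_i=X_i=2^{-1/2}\Big(1,\ \big(\sqrt{\delta x_l/J}\;\zeta_{il}\big)_{l:\,x_l>0}\Big).
\]
Then $\|X_i\|\le1$ and $X_iX_j^T=(1+\delta c_{ij})/2$, where $c_{ij}=J^{-1}\sum_lx_l\zeta_{il}\zeta_{jl}\in[-1,1]$. Each sign with $x_l>0$ is an eigenfunction of $K$, with eigenvalue $\delta x_l/(2J)\ge\delta/J^3$.

Let $a=(\delta/J^3)^{s'}/J$, $b=(\delta/J^3)^s/J$ and $L=\lceil a^{-2}\rceil$. Let $S_i=\sum_l\zeta_{il}$, let $\widetilde S_i$ be a sum of $L$ further independent signs, and let $\eps_i'$ be an independent standard normal variable. In both models, put
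\[
V_i=a(S_i+\widetilde S_i),\qquad Y_i=bS_i+\eps'_i .
\]
If $\theta=1$, then $Z_i$ determines $S_i$. So $\beta_v=0$, $g(Z_i)=bS_i$ and $m(Z_i)=aS_i$.

If $\theta=0$, then $Z_i$ determines $S_i'=S_i-\zeta_{i0}$ and is independent of $\zeta_{i0}$. Since $\zeta_{i0}$ is exchangeable with the $L$ further signs,
\[
\E[\zeta_{i0}\mid V_i,Z_i]=\frac{V_i/a-S_i'}{L+1}.
\]
The outcome model therefore holds exactly, with $m(Z_i)=aS_i'$, $g(Z_i)=bS_i'L/(L+1)$ and
\begin{equation}\label{eq:gap}
\beta_v=\frac b{a(L+1)}\ge\frac{ab}3\ge\frac{\delta^{s+s'}}{3J^8}.
\end{equation}

In both models, $\||K|^{-s}g\|_2\le b\sqrt J\,(J^3/\delta)^s\le1$, and likewise $\||K|^{-s'}m\|_2\le1$. Since $|aS_i|\le1$, $b\le1$ and $1\le a^2L\le2$, the moment conditions hold with an absolute constant, and $\Sigma_R\ge1$. So both models belong to $\mathcal M_n(\rho,s,s')$.

\paragraph{Step 2: Comparison with erasures.}
Let $\theta$ be uniform on $\{0,1\}$, and write $I$ for mutual information. Generate each edge in two stages. First draw a sign $t_{ij}$ with conditional mean $c_{ij}$. Then draw the edge with probability $\rho(1+\delta t_{ij})/2$.

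Consider the second stage under an arbitrary joint law of $(\theta,t_{ij})$. The marginal edge probability $p$ satisfies $p(1-p)\ge\rho/16$. Bounding Kullback--Leibler divergence by chi-squared divergence, and then using Pinsker's inequality, gives
\[
I(\theta;A_{ij})\le4\rho\delta^2\,\Var(\E[t_{ij}\mid\theta])\le8\rho\delta^2\,I(\theta;t_{ij}).
\]
The right side is the information in an observation that reveals $t_{ij}$ with probability $8\rho\delta^2=e^{-3}/n$ and otherwise reveals nothing.

Because the joint law was arbitrary, the comparison also holds conditionally on $(V,Y)$ and on the observations for all other pairs. By the chain rule, we may replace the edges by erased signs one at a time without decreasing the information about $\theta$. Hence
\[
I(\theta;A,V,Y)\le I\big(\theta;V,Y,\Gamma,(t_{ij})_{ij\in\Gamma}\big).
\]
Here the graph $\Gamma$ of revealed pairs is an Erd\H{o}s--R\'enyi graph with edge probability $e^{-3}/n$. It is independent of $\theta$, the node variables and the signs $t_{ij}$.

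\paragraph{Step 3: Small trees carry no information.}
The expected number of cycles in $\Gamma$ is at most $\sum_{l\ge3}e^{-3l}<10^{-3}$. By Cayley's formula, the expected number of subtrees with $J+1$ vertices is at most
\[
\binom n{J+1}(J+1)^{J-1}(e^{-3}/n)^J\le ne^{1-2J}\le e/n .
\]
For large $n$, with probability at least $0.998$, every component of $\Gamma$ is thus a tree with at most $J-1$ edges.

Fix such a $\Gamma$. Given $\theta$, the data on different components are independent. On one component, their density is the average over the signs $\zeta_{il}$ of
\[
\prod_i p(V_i,Y_i\mid S_i)\prod_{ij}\frac{1+t_{ij}c_{ij}}2,
\]
where the products run over its vertices and edges, and $p(\cdot\mid S_i)$ does not depend on $\theta$. This average is a polynomial in $(x_0,\dots,x_{J-1})$ of degree at most $J-1$. It is symmetric, because permuting the index $l$ preserves both the law of the signs and the sums $S_i$. It is therefore a polynomial in the first $J-1$ power sums, and so does not depend on $\theta$.

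It follows that $I(\theta;A,V,Y)\le0.002\log2$. By Pinsker's inequality, the total variation distance between the two models is at most $\sqrt{2I(\theta;A,V,Y)}<1/3$. In one of the two models, any estimator thus errs by at least half the gap \eqref{eq:gap} with probability at least $1/3$. \qed

\end{document}
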